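\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{note}[1]{\begin{quote}\textbf{#1.}\ }{\end{quote}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}

\title{A short convergence proof for primal-dual\\ Bregman-proximal splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of weak, strong, linear, and gap convergence for
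Valkonen's primal-dual Bregman-proximal splitting and its inertial and modified
variants. It rests on Lyapunov functions whose successive differences are
affine. Where a hypothesis of the original statements has to be amended, a
counterexample shows that the printed statement fails.
\end{abstract}

\section{Introduction}

Many models in imaging and inverse problems lead to the saddle-point problem
\begin{equation}\label{S}\tag{S}
  \min_{x\in X}\max_{y\in Y}\ F(x)+K(x,y)-G_*(y).
\end{equation}
Here $X$ and $Y$ are real Banach spaces, the functions $F$ and $G_*$ are proper,
convex, and lower semicontinuous, and the coupling $K\in C^1(X\times Y)$ need not
be convex-concave. Valkonen \cite{V} solves \eqref{S} by \emph{primal-dual
Bregman-proximal splitting} (PDBS), in a basic, an inertial, and a modified form.
His main result is that ellipticity of a Bregman divergence, together with
second-order growth at a solution, makes these methods converge
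\cite[Theorems 2--5, 7, and 8]{V}. We reprove this result with less machinery.

\begin{note}{Notation and conventions}
We write $u=(x,y)\in U:=X\times Y$, likewise $u^k=(x^k,y^k)$ and so on, and
$\norm{u}^2=\norm{x}^2+\norm{y}^2$. The dual pairing is $\dual{\cdot}{\cdot}$.
Cluster points are limits of subsequences. For every sequence of iterates we set
$u^{-1}:=u^0$.
\end{note}

\subsection{Earlier proofs}

The proof in \cite{V} has two fundamental estimates. The first treats the basic
method. The second treats the variants, using four iteration-dependent families
of divergences and a re-indexed sum. Each method then receives its own descent
lemma. The second estimate gives no monotonicity from one step to the next, so
linear convergence of the variants is left unproved \cite[Remark 8]{V}.

The closest other analyses that we know of are by Malitsky and Tam \cite{MT} and
by Morin, Banert, and Giselsson \cite{MBG}. They concern monotone operators and
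quadratic metrics on Hilbert spaces, so do not give the result of \cite{V}.
We borrow from both. Our Lyapunov function is a Bregman form of the one in
\cite[Lemma 2.4]{MT}; related forms for convex-concave problems appear in
\cite{HA,JM}. The rewriting of constant inertia as a correction term is from
\cite[Section 4]{MBG}. We extend it to variable inertia by means of the weights
of Attouch and Cabot \cite{AC}.

\subsection{Outline}

Sections~\ref{sec:bregman} and~\ref{sec:methods} contain the definitions and the
algorithms. The whole proof is in Section~\ref{sec:conv}, and uses no result of
\cite{V}. It has two ingredients.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Affine differences.} Every Lyapunov function $V_k$ is one fixed
  function minus an affine function. Hence $V_k-V_{k+1}$ is determined by its
  slope, which the algorithm supplies, and its value at the new iterate.
\item \textbf{One lower bound} on $V_k$. At the new iterate it gives descent, and
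  at a solution it gives control of the error.
\end{enumerate}
For the basic method alone the estimate of \cite{V} is already short, and ours is
the same identity read differently. The simplification is that one estimate, no
longer than that one, now serves all three methods. The second estimate, its
families of divergences, and the separate descent lemmas are not needed. We also
obtain linear convergence of both variants, and convergence of the iterates
without monotonicity of the inertial parameters.

Our hypotheses are those of \cite{V}, or weaker, apart from three amendments.
Section~\ref{sec:amend} lists them and shows that in each case the printed
statement is false. It plays no part in the proof.

\section{Bregman divergences}\label{sec:bregman}

A G\^ateaux-differentiable $J:U\to\R$ generates the \emph{Bregman divergence}
\[
  B(u,v):=J(u)-J(v)-\dual{DJ(v)}{u-v}.
\]
For $\eps\ge0$, we call $B$ \emph{$\eps$-elliptic} within a set $\Omega\subset U$ if
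\[
  B(u,v)\ge\tfrac{\eps}{2}\norm{u-v}^2\qquad(u,v\in\Omega).
\]
The cases $\eps>0$ and $\eps=0$ are the ellipticity and semi-ellipticity of
\cite{V}. In place of the three-point identity \cite{CT} we use the fact behind
it: $B(\cdot,v)$ is $J$ minus an affine function of slope $DJ(v)$, and vanishes
at $v$.

\section{Primal-dual proximal splitting}\label{sec:methods}

\subsection{Optimality conditions and algorithms}

The first-order optimality condition for \eqref{S} is $0\in H(\hat u)$, where
\[
  H(u):=\bigl(\partial F(x)+D_xK(x,y)\bigr)\times
        \bigl(\partial G_*(y)-D_yK(x,y)\bigr).
\]
Fix convex, continuous, G\^ateaux-differentiable $J_X:X\to\R$ and $J_Y:Y\to\R$,
and let $B$ be generated by
\[
  J(u):=J_X(x)+J_Y(y)-K(x,y).
\]
These are $B^0$ and $J^0$ in \cite{V}. We abbreviate
\[
  d^k:=DJ(u^k)-DJ(u^{k-1}),\qquad
  m^k:=\bigl(0,\ 2[D_yK(x^k,y^k)-D_yK(x^k,y^{k-1})]\bigr).
\]

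\begin{note}{The three forms of the PDBS}
For $k=0,1,\dots$, find $u^{k+1}$ and $h^{k+1}\in H(u^{k+1})$ such that
\begin{align}
  h^{k+1}+d^{k+1}&=0 &&\text{(basic)},\label{P}\tag{P}\\
  h^{k+1}+d^{k+1}&=\lambda_kd^k &&\text{(inertial)},\label{I}\tag{I}\\
  h^{k+1}+d^{k+1}&=m^k-m^{k+1} &&\text{(modified)}.\label{M}\tag{M}
\end{align}
\end{note}

As in \cite{V}, we take the existence of the iterates as given. In \eqref{M} the
terms $D_yK(x^{k+1},y^{k+1})$ cancel, so that both updates are explicit in $K$.

\begin{remark}
For bilinear $K$ and quadratic $J_X$ and $J_Y$ on Hilbert spaces, \eqref{P} is the
Chambolle--Pock method \cite{CP} in the proximal point form of \cite{HY}, and
\eqref{I} is its inertial version \cite{CP2}.
\end{remark}

\subsection{Step length conditions}

\begin{assumption}\label{ass}
The iterates lie in a set $\Omega\subset U$ within which $B$ is $\eps$-elliptic for
some $\eps\ge0$. For \eqref{I}, there are moreover $\beta>0$ and $\lambda$ such that
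$0\le\lambda_k\le\lambda<1/(2+\beta)$ for $k\ge1$, and
\begin{equation}\label{cauchy}
  |\dual{DJ(v)-DJ(v')}{u-v}|\le B(v,v')+\beta B(u,v)\qquad(u,v,v'\in\Omega).
\end{equation}
For \eqref{M}, there is moreover $L\ge0$ such that
\begin{gather}
  \norm{D_yK(x^k,y^k)-D_yK(x^k,y^{k-1})}\le L\norm{y^k-y^{k-1}}
    \qquad(k\ge1),\label{lip}\\
  B(u,u')\ge\tfrac{\eps}{2}\norm{u-u'}^2+2L\norm{y-y'}^2
    \qquad(u,u'\in\Omega).\label{ell}
\end{gather}
\end{assumption}

\begin{remark}
The conditions for \eqref{I} and \eqref{M} correspond to
\cite[Assumptions 2 and 3]{V}. There the $\lambda_k$ are non-increasing with
$2\lambda_{k+1}+\beta\lambda_k\le1-\eps'$ for some $\eps'>0$. This gives our bound
with $\lambda=(1-\eps')/(2+\beta)$.
\end{remark}

\section{Convergence theory}\label{sec:conv}

We first prove an estimate for an abstract iteration, then put the three methods
into that form, and finally read off the four modes of convergence.

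\subsection{A fundamental estimate}

Given \emph{corrections} $e^k\in U^*$ with $e^0=0$ and \emph{weights} $t_k\ge1$,
consider
\begin{equation}\label{CP}\tag{CP}
  p^{k+1}=p^k-t_kh^{k+1},\qquad\text{where}\quad p^k:=DJ(u^k)+e^k.
\end{equation}
As in dual averaging \cite{N}, the iteration accumulates the $h^{k+1}$ in a slope
$p^k$. We require that a part $R$ of $B$ remains after the correction has been
absorbed.

\begin{theorem}\label{thm:fund}
Let $J:U\to\R$ be G\^ateaux-differentiable and let $\{u^k\}\subset\Omega$ satisfy
\eqref{CP}. Let $q\ge0$, let $R:\Omega\times\Omega\to\R$ vanish on the diagonal,
write $r_k:=R(u^k,u^{k-1})$, and suppose
\begin{equation}\label{E}\tag{E}
  |\dual{e^k}{u-u^k}|\le B(u,u^k)-R(u,u^k)+qr_k\qquad(u\in\Omega,\ k\ge0).
\end{equation}
Then the functions
\[
  V_k(u):=B(u,u^k)-\dual{e^k}{u-u^k}+qr_k
\]
satisfy $V_k\ge R(\cdot,u^k)$ on $\Omega$, and
\begin{equation}\label{F}\tag{F}
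  V_{k+1}(u)+(1-q)r_{k+1}+t_k\dual{h^{k+1}}{u^{k+1}-u}\le V_k(u)\qquad(u\in U).
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is immediate from \eqref{E}. Each $V_k$ is $J$ minus an affine
function of slope $p^k$, so $V_k-V_{k+1}$ is affine with slope
$p^{k+1}-p^k=-t_kh^{k+1}$. Its value at $u^{k+1}$ is
$V_k(u^{k+1})-qr_{k+1}\ge(1-q)r_{k+1}$. This is \eqref{F}.
\end{proof}

With $e^k=0$, $t_k=1$, $R=B$, and $q=0$, condition \eqref{E} is trivial on any
Banach space, and \eqref{F} and its sum over $k$ give \cite[Theorem 1]{V}.

\subsection{The three methods}

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, each of \eqref{P}, \eqref{I}, and \eqref{M} satisfies
\eqref{CP} and \eqref{E} with $0\le q\le1$ and with $R\ge\kappa B$ on
$\Omega\times\Omega$ for some $\kappa>0$. If $\eps>0$, then $q<1$.
\end{lemma}

\begin{proof}
For \eqref{P}, take $e^k=0$, $t_k=1$, $R=B$, and $q=0$.

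For \eqref{I}, put $\theta:=\lambda/(1-\lambda)<1/(1+\beta)$ and
\[
  t_k:=1+\lambda_{k+1}+\lambda_{k+1}\lambda_{k+2}+\dots\le\frac1{1-\lambda},
  \qquad e^k:=t_k\lambda_kd^k.
\]
Since $t_k=1+t_{k+1}\lambda_{k+1}$, we have $t_kd^{k+1}=d^{k+1}+e^{k+1}$. Hence
\eqref{I} multiplied by $t_k$ is \eqref{CP}. As $e^0=0$ and $t_k\lambda_k\le\theta$
for $k\ge1$, \eqref{cauchy} gives \eqref{E} with $R=(1-\beta\theta)B$ and
$q=\theta/(1-\beta\theta)<1$.

Finally, \eqref{M} is \eqref{CP} with $e^k=m^k$ and $t_k=1$. By \eqref{lip} and
Young's inequality,
\[
  |\dual{e^k}{u-u^k}|\le L\norm{y-y^k}^2+L\norm{y^k-y^{k-1}}^2.
\]
Take $R(u,u')=B(u,u')-L\norm{y-y'}^2$. By \eqref{ell}, $R\ge B/2$ and
$r_k\ge(L+\eps/2)\norm{y^k-y^{k-1}}^2$. So \eqref{E} holds with $q=L/(L+\eps/2)$,
read as $0$ if $L=0$.
\end{proof}

\subsection{Convergence of iterates}

\begin{note}{Standing assumption}
For the rest of this section, $\{u^k\}$ is generated by any one of \eqref{P},
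\eqref{I}, and \eqref{M}, Assumption~\ref{ass} holds, and
$\hat u\in\Omega\cap H^{-1}(0)$. We use the choices of Lemma~\ref{lem}, and write
$\tilde u^N:=\frac1N\sum_{k=1}^Nu^k$.
\end{note}

The \emph{second-order growth condition} of \cite{V} asks that
$\dual{h}{u-\hat u}\ge\Gap(u,\hat u)\ge0$ for some functional $\Gap$, all
$h\in H(u)$, and all $u$ in a set that contains the iterates. We only need its
consequence
\begin{equation}\label{C}\tag{C}
  g_k:=\dual{h^k}{u^k-\hat u}\ge\Gap(u^k,\hat u)\ge0\qquad(k\ge1).
\end{equation}
Under \eqref{C}, the estimate \eqref{F} shows that $V_k(\hat u)$ decreases from
$V_0(\hat u)=B(\hat u,u^0)$. Summing \eqref{F}, and using $t_k\ge1$ and
$V_N(\hat u)\ge\kappa B(\hat u,u^N)$, we obtain
\begin{equation}\label{D}\tag{D}
  \kappa B(\hat u,u^N)+(1-q)\kappa\sum_{k=1}^NB(u^k,u^{k-1})+\sum_{k=1}^Ng_k
  \le B(\hat u,u^0).
\end{equation}
All terms here are non-negative.

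\begin{theorem}[Weak convergence]\label{thm:weak}
Suppose $\eps>0$ and \eqref{C} holds. Let each of $X$ and $Y$ be reflexive, with the
weak topology, or the dual of a separable space, with the weak-$*$ topology. Let
the graph of $H$ be sequentially weak(-$*$)-to-strong closed, and let $DJ$ be
uniformly continuous on bounded subsets of $\Omega$. Then $\{u^k\}$ has a
weak(-$*$) cluster point, and every such point lies in $H^{-1}(0)$.
\end{theorem}

\begin{proof}
By \eqref{D} and ellipticity, $\{u^k\}$ is bounded, so has a cluster point, and
$u^k-u^{k-1}\to0$. Thus $d^k\to0$. Also $e^k\to0$, since $\norm{e^k}$ is at most
$0$, $\theta\norm{d^k}$, or $2L\norm{y^k-y^{k-1}}$, according to the method. By
\eqref{CP}, $\norm{h^{k+1}}\le\norm{d^{k+1}+e^{k+1}-e^k}\to0$. Now pass to the limit
in $h^k\in H(u^k)$ along any weakly(-$*$) convergent subsequence.
\end{proof}

\begin{theorem}[Strong convergence]\label{thm:strong}
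If \eqref{C} holds, then $\Gap(u^k,\hat u)\to0$. If also
$\Gap(u,\hat u)\ge\norm{P(u-\hat u)}^2$ for a bounded linear map $P$ into a normed
space, then $Pu^k\to P\hat u$ and
$\norm{P(\tilde u^N-\hat u)}^2\le B(\hat u,u^0)/N$.
\end{theorem}

\begin{proof}
By \eqref{D}, $\sum_{k\ge1}\Gap(u^k,\hat u)\le B(\hat u,u^0)$. This gives both
limits and, by Jensen's inequality, the rate.
\end{proof}

\begin{theorem}[Linear convergence]\label{thm:linear}
Suppose $\eps>0$ and \eqref{C} holds with $\Gap(u,\hat u)\ge\gamma B(\hat u,u)$ for
some $\gamma>0$. Then $B(\hat u,u^N)\to0$ and $u^N\to\hat u$ at a linear rate. The
same is true if instead $\Gap(u,\hat u)\ge\gamma\norm{u-\hat u}^2$ and $DJ$ is
Lipschitz.
\end{theorem}

\begin{proof}
By \eqref{E}, $V_k(\hat u)\le2B(\hat u,u^k)+2r_k$. Hence \eqref{F} gives
$(1+\delta)V_{k+1}(\hat u)\le V_k(\hat u)$ for $\delta=\frac12\min\{\gamma,1-q\}>0$.
For \eqref{P}, where $V_k=B(\cdot,u^k)$, we may take $\delta=\gamma$. Therefore
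\[
  \tfrac{\kappa\eps}{2}\norm{u^N-\hat u}^2\le\kappa B(\hat u,u^N)\le V_N(\hat u)
  \le(1+\delta)^{-N}B(\hat u,u^0).
\]
If $DJ$ is $L_J$-Lipschitz, then $B(\hat u,u)\le\frac{L_J}{2}\norm{u-\hat u}^2$,
which reduces the second claim to the first.
\end{proof}

\subsection{Convergence of gaps}

Let $\Lag(x,y):=F(x)+K(x,y)-G_*(y)$ and $Q:=\dom F\times\dom G_*$. For $u\in Q$,
the \emph{Lagrangian gap} is
$\Gap^\Lag(u,\bar u):=\Lag(x,\bar y)-\Lag(\bar x,y)$. It equals $-\infty$ when
$\bar u\notin Q$.

\begin{theorem}[Gap convergence]\label{thm:gap}
Let $K$ be convex-concave on $Q$. Then
\[
  0\le\Gap^\Lag(\tilde u^N,\hat u)\le\frac1N\sum_{k=1}^N\Gap^\Lag(u^k,\hat u)
  \le\frac{B(\hat u,u^0)}{N}.
\]
Suppose also that $\hat u$ is interior to $\Omega$, as when $\Omega=U$, and for
\eqref{I} that $\{\lambda_k\}$ is monotone. Then for every bounded set
$S\ni\hat u$,
\[
  0\le\sup_{\bar u\in S}\Gap^\Lag(\tilde u^N,\bar u)=O(1/N).
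\]
\end{theorem}

\begin{proof}
The components of any $h\in H(u)$ are subgradients of the convex functions
$\Lag(\cdot,y)$ and $-\Lag(x,\cdot)$. Adding the two subgradient inequalities gives
\begin{equation}\label{sub}
  \Gap^\Lag(u,\bar u)\le\dual{h}{u-\bar u}\qquad(\bar u\in U).
\end{equation}
Applied to $0\in H(\hat u)$, this shows
$\Gap^\Lag(u,\hat u)=-\Gap^\Lag(\hat u,u)\ge0$ on $Q$. So \eqref{C} holds with
$\Gap=\Gap^\Lag$. The first claim follows from \eqref{D} and the convexity of
$\Gap^\Lag$ in its first argument.

For the second, choose $\rho>0$ such that $\hat u+v\in\Omega$ and
$J(\hat u+v)\le J(\hat u)+1$ whenever $\norm v\le\rho$. For such $v$,
\[
  0\le V_k(\hat u+v)=V_k(\hat u)+J(\hat u+v)-J(\hat u)-\dual{p^k}{v}.
\]
Hence $\norm{p^k}\le M:=(B(\hat u,u^0)+1)/\rho$. The numbers $1/t_k\in(0,1]$ are
monotone in $k$, so summation by parts in $h^{k+1}=(p^k-p^{k+1})/t_k$ gives
$\norm{\sum_{k=1}^Nh^k}\le2M$. By convexity, \eqref{sub}, and \eqref{D},
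\[
  N\Gap^\Lag(\tilde u^N,\bar u)
  \le\sum_{k=1}^N\bigl(g_k+\dual{h^k}{\hat u-\bar u}\bigr)
  \le B(\hat u,u^0)+2M\norm{\hat u-\bar u}.\qedhere
\]
\end{proof}

\begin{remark}
The argument for the second claim in \cite{V} takes $B(\cdot,u^0)$ to be bounded on
$S$. In infinite dimensions this does not follow from continuity. Bounding $p^k$
proves the claim without that property.
\end{remark}

\section{The amended hypotheses}\label{sec:amend}

For \eqref{P}, Theorems~\ref{thm:weak}--\ref{thm:gap} give
\cite[Theorems 2--5]{V}. For \eqref{I} and \eqref{M}, they give
\cite[Theorems 7 and 8]{V}. We read the ergodic rate in \cite[Theorem 3]{V} as one
for the squared norm, and the misprinted Cauchy inequality in
\cite[Assumption 2]{V} as \eqref{cauchy}, in agreement with the proofs there. The
three amendments are as follows.
\begin{enumerate}[label=(\alph*)]
\item For weak convergence of \eqref{I} we retain $\eps>0$. In \cite{V} this is
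  inferred from \eqref{cauchy}, which only yields $B\ge0$ (take $v'=v$).
\item For \eqref{M}, \cite{V} has $2\sqrt L$ in place of $2L$ in \eqref{ell}. Our
  condition is implied by that one when $L\le1$. Also, \cite{V} uses \eqref{lip},
  but assumes the Lipschitz bound only between points of $\Omega$. That suffices if
  $(x^k,y^{k-1})\in\Omega$, for instance if $\Omega$ is a product set.
\item For weak convergence, \cite{V} infers $d^k\to0$ from the mere continuity of
  $DJ$. We assume uniform continuity on bounded sets. This is automatic in finite
  dimensions, and for quadratic $J_X$ and $J_Y$ with Lipschitz $DK$.
\end{enumerate}

\begin{example}[Amendment (a)]
Let $X=Y=\R$ and let $F$, $G_*$, $K$, $J_X$, and $J_Y$ all vanish. Then
\eqref{cauchy} and the growth condition hold, and $u^k=(k,0)$ satisfies \eqref{I}.
It has no cluster point.
\end{example}

\begin{example}[Amendment (b)]
Let $X=Y=\R$, $F(x)=J_X(x)=x^2/2$, $J_Y(y)=y^2/2$, $G_*=0$, and $K(x,y)=-8y^2$. Then
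$H(u)=(x,16y)$ is strongly monotone, $L=16$, and
$B(u,u')=\frac12\norm{u-u'}^2+2\sqrt L|y-y'|^2$. Yet from $u^0=(1,1)$, the method
\eqref{M} produces $x^k=2^{-k}$ and $y^{k+1}=-47y^k+32y^{k-1}$, so
$|y^{k+1}|\ge15|y^k|$ by induction. Moreover, no two points of
$\Omega=\{0\}\cup\{u^k\}$ share their first coordinate. Within this set the
Lipschitz bound in $y$ therefore holds with $L=0$, so it cannot replace
\eqref{lip}.
\end{example}

\begin{example}[Amendment (c)]\label{ex:weak}
We construct $C^1$ data on Hilbert spaces that satisfy every hypothesis of
Theorem~\ref{thm:weak} except uniform continuity, and for which \eqref{P} converges
weakly to a point outside $H^{-1}(0)$. Indices start from a large $k_0$.

\emph{The iterates.} Let $Z$ be the complex $L^2$ space of the standard Gaussian
measure on $\R$, regarded as a real Hilbert space. The unit vectors
$w^k(\xi):=\exp(\mathrm i\xi\log k)$ tend weakly to zero, and
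\[
  \ip{w^k}{w^l}=\exp\bigl(-\tfrac12\log^2(k/l)\bigr),\qquad
  s_k:=\norm{w^{k+1}-w^k}\le1/k.
\]
Their second differences are $O(k^{-2})$. Pairing consecutive terms thus shows that
the series in
\[
  a^k:=\tfrac12(-1)^kw^k+\tfrac12\sum_{j\ge k}(-1)^j(w^j-w^{j+1})
\]
converges. We have $a^k\rightharpoonup0$ and $a^k-a^{k+1}=(-1)^kw^k$. Take
$X=Z\times Z$, $Y=\R$, $F=0$, $G_*=0$, $\hat u=0$, and $u^k:=(w^k,0,1)$.

\emph{The functions.} Choose $\eta_k\in(0,\frac12)$ with $\ip{w^k}{w^l}\le1-\eta_k$
for all $l\ne k$. Put $J_Y(y)=y^2/2$ and
\[
  J_X(w,z):=\frac{\norm w^2+\norm z^2}{4}
  +\sum_k\frac{\bigl(\ip{w^k}{w}+2\ip{a^k}{z}-1+\eta_k\bigr)_+^2}{4\eta_k}.
\]
The sum is locally finite because $(w^k,a^k)\rightharpoonup0$. So $J_X$ is strongly
convex and $C^1$, and $DJ_X(w^k,0)=(w^k,a^k)$. Next put
\[
  K(w,z,y):=E(w)+\ip{\exp(\mathrm i\varphi(w))\norm w^2w}{z}
            +\chi(w)(\norm w^2-y^2)
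\]
with real-valued $\chi,E,\varphi\in C^1(Z)$. We take $\chi=1$ near $0$ and $\chi=0$
for $\norm w\ge\frac12$. We take $E$ and $\varphi$ to vanish near $0$, with
$\varphi(w^k)=k\pi$, $DE(w^k)=w^k-w^{k+1}$, and the values $E(w^k)$ chosen so that
$J(u^k)=1-\sum_{j\ge k}s_j^2$. Bump functions on small disjoint balls achieve this,
as $\{w^k\}$ is closed and discrete. Now
\[
  H(u^k)=(w^k-w^{k+1},\,a^k-a^{k+1},\,0),\qquad DJ(u^k)=(w^{k+1},\,a^{k+1},\,1).
\]
So \eqref{P} holds. However, $u^k\rightharpoonup(0,0,1)$, where $H=(0,0,2)\ne0$.

\emph{Growth.} We have $H(0)=0$, and
$\ip{H(u)}{u}=2\norm w^2+4\norm w^2\ip wz+2y^2\ge0$ near $0$. Also
$\ip{H(u^k)}{u^k}=s_k^2/2>0$. Thus the growth condition holds with $\Gap=0$ on an
open set containing $0$ and the iterates.

\emph{Closedness.} Suppose $u_n=(w_n,z_n,y_n)\rightharpoonup u=(w,z,y)$ and $H(u_n)$
converges in norm. Its second component is
$\exp(\mathrm i\varphi(w_n))\norm{w_n}^2w_n$. Along a subsequence the phase factors
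converge, and then $w_n\to w$ in norm. As $H$ is affine in $z$, with coefficients
norm-continuous in $(w,y)$, we get $H(u_n)\rightharpoonup H(u)$ along this
subsequence. Hence the norm limit is $H(u)$.

\emph{Ellipticity} holds within $\Omega=\{0\}\cup\{u^k\}$. First, $\norm{u^k}^2=2$,
while $B(u^k,0)=J(u^k)$ and $B(0,u^k)=1+\ip{w^{k+1}}{w^k}-J(u^k)$ both exceed
$\frac12$. Next,
\[
  B(u^l,u^k)=\tfrac12\norm{w^l-w^{k+1}}^2-T,\qquad
  T:=J(u^k)-J(u^l)+\tfrac12s_k^2.
\]
If $l>k$, then $T\le-\frac12s_k^2$, so $B(u^l,u^k)\ge\frac14\norm{w^l-w^k}^2$. If
$l<k$, put $n:=k+1-l\ge2$. For $n\le l/100$ we have
$T\le(n-\frac12)/l^2\le\frac38n^2/l^2$ and $\norm{w^l-w^{k+1}}^2\ge0.9\,n^2/l^2$.
For $n>l/100$ we have $T\le2/k_0$, while $\norm{w^l-w^{k+1}}$ exceeds a positive
absolute constant. In both cases $T\le0.45\norm{w^l-w^{k+1}}^2$ for large $k_0$.
Hence
\[
  B(u^l,u^k)\ge\tfrac1{20}\norm{w^l-w^{k+1}}^2\ge\tfrac1{20}\norm{w^l-w^k}^2.
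\]
\end{example}

\section{Further directions}

The set $\Omega$ in Example~\ref{ex:weak} is admissible in \cite[Theorem 2]{V}, but
is not convex. We do not know whether uniform continuity can be dropped from
Theorem~\ref{thm:weak} when ellipticity and growth hold on all of $U$. Like
\cite{V}, we have assumed that the iterates stay in the sets where these two
properties hold, and have not treated acceleration. For ways to verify the two
properties for concrete couplings, including block-structured ones, see
\cite[Sections 4.2--4.5]{V}.

\end{document}
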